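# On a short proof of the directional derivative formula for completely convex optimal value functions at the boundary of their domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stein and Sudermann-Merx proved a multiplier formula for the directional derivative of an optimal value function at boundary points of its domain. They assume a smooth, jointly convex objective, finitely many constraints of the same kind, bounded feasible sets, and the Slater condition in the graph of the feasible set mapping. The direction must satisfy a strict multiplier inequality, or the corresponding weak inequality if the graph is locally polyhedral at the optimal point.

We give a short common proof of both cases. It identifies the formula with the Karush-Kuhn-Tucker theorem for one auxiliary problem, in which the step length is a decision variable. Beyond elementary facts, it uses only Motzkin's theorem of the alternative.

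**Keywords:** Complete convexity, optimal value function, directional derivative, theorem of the alternative.

**AMS subject classifications:** 90C31, 90C25.

## 1 Introduction

Let $f$ and $g_i$, $i\in I=\{1,\dots,p\}$, be convex and continuously differentiable functions on $\mathbb R^r\times\mathbb R^n$. For a parameter $t\in\mathbb R^r$ we study

$$P(t):\qquad \min_x\ f(t,x)\quad\text{s.t.}\quad x\in M(t)=\{x\in\mathbb R^n\mid g_i(t,x)\le 0,\ i\in I\}.$$

Hogan [6] calls such jointly convex problems *completely convex*. We write $f^*(t)$ for the infimum of $P(t)$ and $M^*(t)$ for its set of optimal points. The set $\operatorname{dom}f^*=\{t\mid f^*(t)<+\infty\}$ consists of the parameters with $M(t)\ne\emptyset$, and the graph $\operatorname{gph}M=\{(t,x)\mid x\in M(t)\}$ is closed and convex.

The main results of Stein and Sudermann-Merx [13, Ths. 3.21 and 3.22] are stated under two assumptions.

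**Assumption 1.1** *All sets $M(t)$, $t\in\mathbb R^r$, are bounded.*

**Assumption 1.2** *Some point $z^*=(t^*,x^*)$ satisfies $g_i(z^*)<0$ for all $i\in I$.*

For $t\in\operatorname{bd}\operatorname{dom}f^*$ and suitable directions $s$, these results express

$$(f^*)'(t,s)=\lim_{\tau\searrow0}\frac{f^*(t+\tau s)-f^*(t)}{\tau}\in[-\infty,+\infty]$$

by the multipliers of $P(t)$. At such parameters $P(t)$ has no Slater point, and multipliers need not exist. The following example shows this, and it will also show why $s$ has to be restricted.

**Example 1.3** *Let $r=2$, $n=p=1$, $f(t,x)=-x$ and $g_1(t,x)=x^2-t_2$. Both assumptions hold, and $f^*(t)=-\sqrt{t_2}$ on $\operatorname{dom}f^*=\{t\mid t_2\ge0\}$. The problem $P(0)$ has the optimal point $x=0$, but no Karush-Kuhn-Tucker multiplier.*

Our purpose is to prove the two theorems in full by a more direct argument. We ask when a given number $\alpha$ is a lower bound for $(f^*)'(t,s)$. This happens exactly when a certain point solves an auxiliary convex problem. The Karush-Kuhn-Tucker conditions of that problem say that $\alpha$ is also a lower bound for one of the terms in the multiplier formula. No result of [13] is used.

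Section 2 explains the objects in the statement and shows that they do not depend on the choice of points. Section 3 contains the proof of the formula, the main result (Theorem 3.4) and a comparison with earlier proofs. Section 4 comments on the scope of the argument.

## 2 Boundary parameters and their multipliers

### 2.1 The domain of $f^*$

The condition on $s$ in [13] refers to an optimal point of the feasibility problem

$$F(t):\qquad\min_{x\in\mathbb R^n}\ \max_{i\in I}\ g_i(t,x).$$

A standard recession argument, a variant of which appears in [13, Lemma 2.5], identifies these points.

**Lemma 2.1** *Under Assumption 1.1, let $t\in\operatorname{bd}\operatorname{dom}f^*$. Then $M^*(t)\ne\emptyset$, and the set of optimal points of $F(t)$ is $M(t)$.*

**Proof.** Take $(t^k,x^k)\in\operatorname{gph}M$ with $t^k\to t$. Suppose that $(x^k)$ is unbounded, so that along a subsequence $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d\ne0$. For each $\rho>0$, the convex combinations of $(t^1,x^1)$ and $(t^k,x^k)$ with weight $\rho/\|x^k\|$ on the second point converge to $(t^1,x^1+\rho d)$. Hence $M(t^1)$ contains a ray, a contradiction.

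Thus $(x^k)$ has a cluster point, and it lies in $M(t)$. So $M(t)$ is non-empty and compact, and $M^*(t)\neq\emptyset$. A point $y$ with $\max_i g_i(t,y)<0$ would be feasible for all parameters near $t$, which is impossible at a boundary point. Therefore $F(t)$ has the optimal value zero, attained exactly on $M(t)$. ∎

### 2.2 The multiplier sets

Let $\nabla_tg$ and $\nabla_xg$ be the matrices with columns $\nabla_tg_i$ and $\nabla_xg_i$, and let $L(t,x,\lambda)=f(t,x)+\langle\lambda,g(t,x)\rangle$. For $x\in M^*(t)$ and $x\in M(t)$, respectively, put

$$\begin{aligned}
KKT(t)&=\{\lambda\ge0\mid\nabla_xL(t,x,\lambda)=0,\ \langle\lambda,g(t,x)\rangle=0\},\\
kkt(t)&=\{\mu\ge0\mid\nabla_xg(t,x)\mu=0,\ \langle\mu,g(t,x)\rangle=0,\ \textstyle\sum_i\mu_i=1\}.
\end{aligned}$$

With the convention $\max\emptyset=\sup\emptyset=-\infty$, define

$$\gamma(t,s)=\max_{\mu\in kkt(t)}\langle\nabla_tg(t,x)\mu,s\rangle .$$

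The next lemma justifies dropping $x$ from the notation. Its proof is the familiar reason why a smooth convex objective has a constant gradient on a solution set [8].

**Lemma 2.2** *The set $kkt(t)$ and the number $\gamma(t,s)$ do not depend on $x\in M(t)$. The set $KKT(t)$ does not depend on $x\in M^*(t)$.*

**Proof.** Let $x,\hat x\in M(t)$, let $\mu$ belong to the set $kkt(t)$ formed at $x$, and put $a=\nabla_tg(t,x)\mu$. The convex function

$$h(t',y)=\langle\mu,g(t',y)\rangle-\langle a,t'-t\rangle\tag{1}$$

and its gradient vanish at $(t,x)$, so $h\ge0$ everywhere. Since $h(t,\hat x)\le0$, both $h$ and $\nabla h$ also vanish at $(t,\hat x)$. This says that $\mu$ belongs to the set $kkt(t)$ formed at $\hat x$, and that $\nabla_tg(t,\hat x)\mu=a$. The first assertion follows by symmetry.

For the second, take $x,\hat x\in M^*(t)$ and argue in the same way with $L(t',y,\lambda)-f^*(t)$ in place of $\langle\mu,g(t',y)\rangle$ and $a=\nabla_tL(t,x,\lambda)$. ∎

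## 3 Differentiability properties of $f^*$

### 3.1 Standard tools

The one result that we quote is Motzkin's theorem of the alternative.

**Theorem 3.1** (e.g. [7, Ch. 2]) *If a finite linear system $Aw<0$, $Bw\le0$, where $A$ has at least one row, has no solution, then $A^\top u+B^\top v=0$ for some $u\ge0$, $v\ge0$ with $u\ne0$.*

For $z\in\operatorname{gph}M$ let $I_0(z)=\{i\in I\mid g_i(z)=0\}$. We call $w$ a *feasible direction* at $z$ if $z+\varepsilon w\in\operatorname{gph}M$ for all small $\varepsilon>0$. The graph is *locally polyhedral* at $z$ if it agrees with a polyhedron in a neighborhood of $z$.

**Lemma 3.2** *Let $z\in\operatorname{gph}M$. Each $w$ with $\langle\nabla g_i(z),w\rangle<0$, $i\in I_0(z)$, is a feasible direction at $z$. If Assumption 1.2 holds and $\operatorname{gph}M$ is locally polyhedral at $z$, the weak inequalities suffice.*

**Proof.** The first assertion follows from first order expansion of the active constraints and continuity of the others. For the second, convexity gives $\langle\nabla g_i(z),z^*-z\rangle\le g_i(z^*)<0$ for $i\in I_0(z)$. If $w$ satisfies the weak inequalities, then $w+\delta(z^*-z)$ satisfies the strict ones for all $\delta>0$ and is a feasible direction. The feasible directions of a polyhedron at a point form a closed set, so we may let $\delta\searrow0$. ∎

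### 3.2 The ray problem

Fix $t$, $x\in M^*(t)$ and $s\in\mathbb R^r$. For $\tau>0$, $y\in M(t+\tau s)$ and $\theta\in(0,1)$ we have $(1-\theta)x+\theta y\in M(t+\theta\tau s)$, so that

$$f^*(t+\theta\tau s)-f^*(t)\le\theta\,\big(f(t+\tau s,y)-f^*(t)\big).$$

Taking the infimum over $y$ shows that the difference quotients of $f^*$ are nondecreasing in $\tau$. Hence $(f^*)'(t,s)$ exists and equals their infimum:

$$(f^*)'(t,s)=\inf\Big\{\frac{f(t+\tau s,y)-f(t,x)}{\tau}\ \Big|\ \tau>0,\ y\in M(t+\tau s)\Big\}.\tag{2}$$

For $\alpha\in\mathbb R$ we introduce the *ray problem*

$$R(\alpha):\qquad\min_{\tau,y}\ f(t+\tau s,y)-\alpha\tau\quad\text{s.t.}\quad g(t+\tau s,y)\le0,\quad\tau\ge0.$$

Statement (iii) below is its Karush-Kuhn-Tucker system at $(0,x)$.

**Proposition 3.3** *Let $x\in M^*(t)$ and $s\in\mathbb R^r$, and suppose that*

*(A) $\gamma(t,s)<0$, or*

*(B) Assumption 1.2 holds and $\operatorname{gph}M$ is locally polyhedral at $(t,x)$.*

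*Then for every $\alpha\in\mathbb R$ the following are equivalent:*

*(i) $\alpha\le(f^*)'(t,s)$,*

*(ii) $(0,x)$ is an optimal point of $R(\alpha)$,*

*(iii) $\alpha\le\langle\nabla_tL(t,x,\lambda),s\rangle$ for some $\lambda\in KKT(t)$.*

**Proof.** Statements (i) and (ii) are equivalent by (2) and the optimality of $x$ for $P(t)$.

If (iii) holds, the convexity of $L(\cdot,\cdot,\lambda)$ gives, for each feasible point $(\tau,y)$ of $R(\alpha)$,

$$f(t+\tau s,y)\ge L(t+\tau s,y,\lambda)\ge L(t,x,\lambda)+\tau\langle\nabla_tL(t,x,\lambda),s\rangle\ge f(t,x)+\alpha\tau .$$

This is (ii).

Now let (ii) hold, and put $z=(t,x)$. Let $\lhd$ stand for $<$ in case (A) and for $\le$ in case (B). The system

$$\langle\nabla f(z),(\sigma s,d)\rangle-\alpha\sigma<0,\qquad-\sigma\le0,\qquad\langle\nabla g_i(z),(\sigma s,d)\rangle\lhd0,\quad i\in I_0(z),$$

has no solution $(\sigma,d)\in\mathbb R\times\mathbb R^n$. Otherwise, for small $\varepsilon>0$, the point $(\varepsilon\sigma,x+\varepsilon d)$ would be feasible for $R(\alpha)$ by Lemma 3.2, and better than $(0,x)$ by the first inequality. Theorem 3.1 therefore yields $\kappa,\nu\ge0$ and $\lambda\ge0$, with $\lambda_i=0$ for $i\notin I_0(z)$, such that

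$$\kappa\nabla_xf(z)+\nabla_xg(z)\lambda=0,\qquad\kappa\big(\langle\nabla_tf(z),s\rangle-\alpha\big)+\langle\nabla_tg(z)\lambda,s\rangle=\nu\ge0 .$$

Here $\kappa\neq0$ in case (B), and $(\kappa,\lambda)\ne0$ in case (A). In case (A), $\kappa=0$ would give $\lambda/\sum_i\lambda_i\in kkt(t)$ and $\gamma(t,s)\ge0$, a contradiction. So $\kappa>0$ in both cases, and $\lambda/\kappa$ satisfies (iii). ∎

### 3.3 The derivative formula

Parts a) and b) of the following theorem contain [13, Th. 3.21] and [13, Th. 3.22], respectively.

**Theorem 3.4** *Under Assumptions 1.1 and 1.2, let $t\in\operatorname{bd}\operatorname{dom}f^*$, let $\hat x$ be any optimal point of $F(t)$, and let $x\in M^*(t)$. Suppose that $s\in\mathbb R^r$ satisfies*

*a) $\max_{\mu\in kkt(t)}\langle\nabla_tg(t,\hat x)\mu,s\rangle<0$, or*

*b) $\max_{\mu\in kkt(t)}\langle\nabla_tg(t,\hat x)\mu,s\rangle\le0$, and $\operatorname{gph}M$ is locally polyhedral at $(t,x)$.*

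*Then $f^*$ is directionally differentiable at $t$ in direction $s$, with the value $-\infty$ allowed, and*

$$(f^*)'(t,s)=\sup_{\lambda\in KKT(t)}\langle\nabla_tL(t,x,\lambda),s\rangle<+\infty.\tag{3}$$

**Proof.** By Lemmas 2.1 and 2.2 the maximum in a) and b) equals $\gamma(t,s)$. Thus Proposition 3.3 applies, and the equivalence of (i) and (iii) for all real $\alpha$ gives the equation in (3).

To exclude the value $+\infty$, apply the proposition with $\alpha=1$ to the zero objective in place of $f$. This is allowed, since $x$ is optimal for that objective and (A), (B) do not involve $f$. Its nonzero multipliers are positive multiples of elements of $kkt(t)$, so (iii) fails because $\gamma(t,s)\le0$. Hence (ii) fails, which means that $M(t+\tau s)\ne\emptyset$ for some $\tau>0$. Now (2) gives $(f^*)'(t,s)<+\infty$. ∎

**Remark 3.5** *Assumption 1.1 and the boundary position of $t$ enter only through Lemma 2.1. Without them, the theorem holds for all $x\in M^*(t)$ and $\hat x\in M(t)$. Assumption 1.2 is used only in case b).*

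*If $KKT(t)\ne\emptyset$, the supremum in (3) is attained, as the choice $\alpha=(f^*)'(t,s)$ in Proposition 3.3 shows. In case b) the set $KKT(t)$ is never empty, by the choice $s=0$, $\alpha=0$. In particular, the restriction $s\ne0$ in [13, Th. 3.22] is not needed.*

**Example 3.6** *In Example 1.3 we have $kkt(0)=\{1\}$, $\gamma(0,s)=-s_2$ and $KKT(0)=\emptyset$. For $s_2>0$, Theorem 3.4 gives $(f^*)'(0,s)=-\infty$. For $s=(1,0)$ we have $\gamma(0,s)=0$ and $(f^*)'(0,s)=0$, so that (3) fails. Thus polyhedrality cannot be omitted in b). The ray problem shows the reason: its constraint $y^2\le0$ is the textbook case in which the Karush-Kuhn-Tucker theorem fails.*

The proof in [13] relies on descriptions of the interior and the closure of the radial cone $\mathcal C=\{s\mid t+\tau s\in\operatorname{dom}f^*\text{ for some }\tau>0\}$, given in [13, Props. 3.18 and 3.19]. At boundary points they now follow from the theorem.

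**Corollary 3.7** *Under Assumptions 1.1 and 1.2, each $t\in\operatorname{bd}\operatorname{dom}f^*$ satisfies*

$$\operatorname{int}\mathcal C=\{s\mid\gamma(t,s)<0\},\qquad\operatorname{cl}\mathcal C=\{s\mid\gamma(t,s)\le0\}.$$

**Proof.** By (2) and (3), $\gamma(t,s)<0$ implies $s\in\mathcal C$. If $kkt(t)$ were empty, this would already give the assertion, so let $kkt(t)\neq\emptyset$. The functions $h$ in (1) are nonnegative. Evaluating them on $\operatorname{gph}M$ gives $\gamma(t,s)\le0$ for $s\in\mathcal C$, and evaluating them at $z^*$ gives $\gamma(t,t^*-t)<0$.

So $\mathcal C$ lies between the strict and the weak zero sublevel set of the finite convex function $\gamma(t,\cdot)$, which takes a negative value. For such a function the first set is the interior of the second, and the second is the closure of the first [10, Th. 7.6]. ∎

**Remark 3.8** *We compare the argument with the three other routes to (3) that we know.*

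*The proof in [13], which builds on Hogan [6], first establishes a primal formula over a fiber of the radial cone to $\operatorname{gph}M$. It then compares this fiber with a fiber of the contingent cone and dualizes a linear program. To reach conditions a) and b), it differentiates the optimal value function of $F(t)$ and proves projection formulas for several cones. None of these steps is needed here.*

*The linearization method (see Gollan [5] and Bonnans and Shapiro [4, Ch. 4]) can be specialized to the convex case. It takes three steps: a theorem of the alternative converts a) into a strictly feasible direction, feasible points of the linearized problem are perturbed towards that direction, and linear programming duality evaluates the result. The variable $\sigma$ in Proposition 3.3 merges these steps into one linear system. This system covers a) and b), and empty as well as unbounded multiplier sets.*

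*Finally, one may compute $\partial f^*(t)$ by convex calculus, as in An and Yen [1, Th. 8]. Its support function gives only the closure of $(f^*)'(t,\cdot)$, and Example 3.6 shows that the two can differ. That route therefore needs a further argument to locate $s$, and another one for polyhedral graphs. We restrict to the ray before any multiplier appears, so no closure has to be removed.*

**Remark 3.9** *The individual devices are known. Subtracting a linear term and applying an optimality condition is the usual way to find subgradients of optimal value functions (cf. [12, Th. 10.13]). The step length appears as an additional variable in the theory of directional regularity ([3], [4, Sec. 4.2]). Multiplier conditions of type a) go back to Gollan [5] and Rockafellar [11]. The passage to the zero objective parallels the treatment of the singular subdifferential in [1, Sec. 5]. Our contribution is their combination in Proposition 3.3, which we have not found in the literature.*

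## 4 Final remarks

In Proposition 3.3, conditions (A) and (B) are used only for the implication from (ii) to (iii). Consequently, for $x\in M^*(t)$ the equation in (3) holds whenever the constraints of the ray problem satisfy a constraint qualification at $(0,x)$ that guarantees Karush-Kuhn-Tucker multipliers. This may help for directions with $\gamma(t,s)=0$ when the graph is not polyhedral. For example, it suffices that the active functions $(\tau,y)\mapsto g_i(t+\tau s,y)$ are affine for $\tau\ge0$.

We have treated only smooth, jointly convex data, and we have not revisited the continuity results of [13, Sec. 2]. A formula for nonsmooth completely convex problems was announced by Mohr and Stein [9]; we know that work only from its abstract. For estimates without convexity see Bai and Ye [2].
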